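# Sparse Representations of Chirps Are Made of Gabor Atoms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Does an approximation problem determine the transform which solves it? Candès asked whether some fixed system represents chirps better than a Gabor system. We describe all the frames which do even as well. If linear chirps are $m$-sparse in a frame, then the matrix relating this frame to the Gabor basis has only $O(m^2)$ significant entries, and the exponent is sharp. Hence no frame improves on the Gabor rate, and a frame attains it if and only if it is a sparse recombination of Gabor atoms. A similar rigidity holds for overcomplete dictionaries of every polynomial size, in every dimension: a stable dictionary of optimal size can only work by cutting the chirp into pieces. This rests on an inverse theorem for Fourier extension from the manifold of all monomials of degree at most $k$ in $d$ variables.

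## §1. Introduction

### 1.1 Did we have a choice?

Put $e(t)=e^{2\pi i t}$ and $I=[0,1)^d$. A chirp is a function
$$f(x)=A(x)\,e(N\phi(x)),\qquad x\in I,$$
where $A$ and $\phi$ are smooth and $N$ is large. To approximate $f$ with a fixed accuracy, a Gabor system needs about $N^{d/2}$ terms. If $\phi\in C^s$, atoms fitted to the phase need only about $N^{d/s}$ terms.

Curvelets closed a gap of this kind for objects with edges, and Candès [5, §13.3] asked whether a nonadaptive system could close it for chirps. Behind this lies the larger question of [5], namely whether the link between harmonic analysis and approximation theory is accidental. Ordinarily one invents a transform and then checks that it approximates well. We shall go the other way: we assume only that a system approximates well, and deduce what its elements look like.

### 1.2 Earlier work

*Constructions.* Chirplets go back to Mann and Haykin [14]. Multiscale chirplet dictionaries were used for estimation and detection in [6,7]. Demanet and Ying [10] showed that wave atoms, which resemble Gabor atoms of width $N^{-1/2}$ at frequency $N$, represent two-dimensional chirps with $O(N)$ terms. They compared this with several standard systems, but not with arbitrary frames.

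*Optimality.* Lower bounds for arbitrary systems are usually obtained by embedding hypercubes in the class, as in [11] and [5, §9.3]. These bounds measure entropy, so they say almost nothing about a finite-dimensional family such as the linear chirps. Nor are they meant to identify the optimal systems. That sparse coding tends to produce Gabor-like atoms is a well-known experimental observation [17].

*Fourier extension.* The correlation of a function with a chirp of polynomial phase is a value of a Fourier extension operator. Its scale-invariant $L_2$ estimate is known for $d=1$ [9,12] and for degree $k=2$ [16]. Near-extremal functions have been studied for the paraboloid [2] and for curves [3]. For $d\ge2$ and $k\ge3$, the closest work we know is [1], which treats bounded functions when $d=2$.

### 1.3 What we prove

Theorem 3.1 is a structure theorem for any frame in which chirps are compressible. It yields a classification of the optimal frames, and a negative answer to the question of [5]. Theorem 4.1 is its counterpart for overcomplete dictionaries. It follows from Theorem 4.2, which gives the $L_2$ extension estimate for all $d$ and $k\ge 2$ and describes the functions that come close to saturating it.

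The letters $C$ and $c$ denote positive constants which may change from line to line. They depend only on $d$ and on the fixed parameters $R$, $k$, $q$ introduced below.

## §2. Chirps and Gabor Atoms

In this section and the next, $N=L^2$ with $L$ an integer. The Gabor basis of $L_2(I)$ is the orthonormal system
$$\varphi_{j,l}(x)=L^{d/2}\,1_I(Lx-j)\,e(Ll\cdot x),\qquad j\in\{0,\dots,L-1\}^d,\quad l\in\mathbb Z^d .$$
For $R\ge1$, let $\Gamma_R$ be the set of indices $\nu=(j,l)$ with $|l|_\infty\le RL$. These are the atoms of frequency at most $RN$, and $\#\Gamma_R\asymp N^d$.

A *random linear chirp of range $R$* is
$$f(x)=e\big(N(\tfrac12x\cdot Qx+b\cdot x)\big),$$
where $Q$ is symmetric, and its entries on and above the diagonal are independent and uniform in $[-1,1]$. The vector $b$ is independent of $Q$ and uniform in $[-R,R]^d$.

With $\psi_Q(y)=1_I(y)e(\frac12y\cdot Qy)$, a change of variables gives
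$$|\langle f,\varphi_{j,l}\rangle|=L^{-d/2}\,|\hat\psi_Q(l-Lb-Qj)|. \tag{2.1}$$
For $t\ge1$, uniformly in $Q$ and $\zeta_0\in\mathbb R^d$,
$$\int_{|\zeta|_\infty>t}|\hat\psi_Q(\zeta)|^2d\zeta\le \frac Ct,\qquad \sum_{|l-\zeta_0|_\infty>t}|\hat\psi_Q(l-\zeta_0)|^2\le \frac Ct . \tag{2.2}$$
Indeed, we may take $\zeta_0\in I$. A Lipschitz function on $I$, extended by zero or periodically, differs from its translate by $h$ by $O(|h|^{1/2})$ in $L_2$, and both bounds follow.

Thus the coefficients with $|l-Lb-Qj|_\infty\le t$ carry all but $C/t$ of the energy of $f$. There are at most $(2t+1)^dN^{d/2}$ of them. We call them the *$t$-ridge* of $f$.

## §3. Frames in which Chirps Are Sparse

### 3.1 The structure theorem

Let $(g_i)$ be any sequence in $L_2(I)$ such that
$$\sum_i|\langle h,g_i\rangle|^2\le\|h\|^2\qquad\text{for all }h. \tag{3.1}$$
Every frame satisfies this after multiplication by a constant. The sequence may depend on $N$.

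For an array $c$, let $\sigma_m(c)$ be its $\ell_2$ norm after the $\lfloor m\rfloor$ largest entries have been deleted. We compare two quantities. The first measures the sparsity of chirps:
$$\mathrm{Err}_R(m)^2=\mathbb E\,\sigma_m\big((\langle f,g_i\rangle)_i\big)^2,$$
where $f$ is a random linear chirp of range $R$. For a Parseval frame, the error made by keeping the $m$ largest terms of $f$ lies between $\sigma_m^2$ and $\sigma_m$.

The second measures the sparsity of the change of coordinates:
$$\mathrm{Gab}_R(K)^2=\frac{\sigma_K(U_R)^2}{\#\Gamma_R},\qquad U_R=\big(\langle\varphi_\nu,g_i\rangle\big)_{i,\ \nu\in\Gamma_R}.$$
Here $K$ counts entries of the whole matrix.

**Theorem 3.1.** *Assume (3.1). For $R\ge1$, $m\ge1$ and $0<\delta<1$,*
$$\mathrm{Gab}_R\big(C\delta^{-18}m^2\big)\le C\big(\mathrm{Err}_{R+2d}(m)+\delta+N^{-1/4}\big).$$

So if a typical chirp has $m$ significant coefficients, a typical Gabor atom has at most about $m^2/N^d$.

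**Corollary 3.2.** *Suppose a system obeying (3.1) is given for each $N$.*

*(a) Suppose these systems are frames with a common lower bound. Then there are $\epsilon_0,c_0>0$ such that $\mathrm{Err}_{2d+1}(c_0N^{d/2})\ge\epsilon_0$ for all large $N$.*

*(b) The following are equivalent.*

- *For all $R$ and $\epsilon>0$ there is $C'$ with $\mathrm{Err}_R(C'N^{d/2})\le\epsilon$ for all large $N$.*
- *For all $R$ and $\epsilon>0$ there is $C'$ with $\mathrm{Gab}_R(C'N^{d})\le\epsilon$ for all large $N$.*

By (a), no frame reaches the adaptive rate $N^{d/s}$ when $s>2$. By (b), the frames which reach the Gabor rate are exactly those in which, on average, a Gabor atom has a bounded number of significant coefficients.

**Sharpness.** Let $\lambda$ divide $L$. Group the indices $(j,l)$ into cubes of side $\lambda$ in $\mathbb Z^{2d}$. Inside each group, apply a unitary matrix whose entries all have modulus $\lambda^{-d}$. For fixed $t$, the $t$-ridge of a chirp meets $O((L/\lambda)^d)$ groups, so $m\asymp\lambda^dN^{d/2}$ elements of the new basis suffice. On the other hand, it takes $\asymp\lambda^{2d}N^d\asymp m^2$ entries to capture half the energy of $U_R$. Thus $m^2$ is the right order throughout the range $N^{d/2}\le m\le N^d$.

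### 3.2 A fourth moment estimate

For $g\in L_2(I)$, put $\tilde g(y)=L^{-d/2}g(y/L)$ and
$$Tg(Q,\xi)=\int\tilde g(y)\,e(-\tfrac12y\cdot Qy-\xi\cdot y)\,dy .$$
Then $Tg(Q,Lb)=L^{d/2}\langle g,f\rangle$. We write $dQ$ for the law of $Q$.

**Lemma 3.3.** *If $c$ is the Gabor coefficient sequence of $g$, then*
$$\iint|Tg(Q,\xi)|^4\,d\xi\,dQ\le C\,\|c\|_{\ell_2}^2\|c\|_{\ell_4}^2 .$$

**Proof:** The argument is a time-frequency version of Kaufman's proof of the projection theorem [13]. Let
$$\mathcal A_h(u,\eta)=\int h(y+u)\overline{h(y)}\,e(-\eta\cdot y)\,dy,\qquad \mathcal A=\mathcal A_{\tilde g}.$$
Plancherel's theorem gives $\int|Tg(Q,\xi)|^4d\xi=\int|\mathcal A(u,Qu)|^2du$.

For fixed $u\ne0$ we have $|Qu|_\infty\le d|u|_\infty$, and the density of $Qu$ is at most $|u|_\infty^{-d}$. To see the latter, choose $j$ with $|u_j|=|u|_\infty$ and fix the entries of $Q$ outside row and column $j$. The remaining $d$ entries are mapped to $Qu$ with Jacobian $|u_j|^d$. The integral in the lemma is therefore at most
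$$C\int_{\mathbb R^{2d}}\frac{|\mathcal A(z)|^2}{|z|^{d}}\,dz=C\int_0^\infty\Theta(s)\frac{ds}s,\qquad \Theta(s)=s^{-d}\int|\mathcal A(z)|^2e^{-\pi|z|^2/s^2}dz .$$

For a window $\omega$, let $V_\omega(y,\xi)=\int\tilde g(t)\overline{\omega(t-y)}e(-\xi\cdot t)\,dt$. Integrating first in $\xi$ and then in $y$ gives Sussman's identity [20]:
$$\iint|V_\omega(y,\xi)|^2e(\xi\cdot u-\eta\cdot y)\,dy\,d\xi=\mathcal A(u,\eta)\overline{\mathcal A_\omega(u,\eta)} .$$
We use it twice. With $\omega=\tilde g$, it says that $|\mathcal A|^2$ is its own Fourier transform up to a rotation. Hence $\Theta(s)=\Theta(1/s)$. With $\omega(y)=2^{d/4}e^{-\pi|y|^2}$, we have $|\mathcal A_\omega(z)|^2=e^{-\pi|z|^2}$, and hence $\Theta(1)=\|V_\omega\|_4^4$.

Let $\tilde g_j=\tilde g1_{j+I}$. The Plancherel–Pólya inequality [18] bounds the $L_4$ norm of the Fourier transform of $\tilde g_j$ by $C$ times the $\ell_4$ norm of its integer samples. These samples are the $c_{j,l}$. On $j+I$, the Gaussian $\omega(\cdot-y)$ agrees with a function whose Fourier transform has $L_1$ norm at most $Ce^{-|y-j|}$. Therefore
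$$\|V_\omega(y,\cdot)\|_4\le C\sum_je^{-|y-j|}\|c_{j,\cdot}\|_{\ell_4},$$
and $\Theta(1)\le C\|c\|_{\ell_4}^4$.

Finally, $|\mathcal A|\le\|c\|_{\ell_2}^2$ and $s^d\Theta(s)$ is increasing. So for $s\le1$,
$$\Theta(1/s)=\Theta(s)\le\min\big(s^d\|c\|_{\ell_2}^4,\ Cs^{-d}\|c\|_{\ell_4}^4\big).$$
Integrating against $ds/s$ proves the lemma. □

### 3.3 Proofs

**Proof of Theorem 3.1.** Let $\mu$ be the measure $dQ\,d\xi$ restricted to $|\xi|_\infty\le(R+2d)L$. By Plancherel's theorem, $T$ is a contraction into $L_2(\mu)$. Put $\Delta=\mathrm{Id}-T^*T$, so that $0\le\Delta\le \mathrm{Id}$. Let $\Pi$ be the projection onto the span of the atoms in $\Gamma_R$.

By (2.1) and (2.2), $\langle\Delta\varphi_\nu,\varphi_\nu\rangle\le C/L$ for $\nu\in\Gamma_R$. Hence (3.1) gives
$$\sum_i\|\Pi\Delta g_i\|^2\le\sum_{\nu\in\Gamma_R}\|\Delta\varphi_\nu\|^2\le \frac{CN^d}L,\qquad \sum_i\big(\|\Pi g_i\|^2+\|Tg_i\|^2\big)\le CN^d. \tag{3.2}$$
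Let $E_i$ be the set of $(Q,\xi)$ for which $i$ is one of the $m$ largest coefficients, ties being broken by index. Put $\epsilon=\mathrm{Err}_{R+2d}(m)$. Then
$$\sum_i\mu(E_i)\le CL^dm,\qquad\sum_i\|Tg_i\|^2_{L_2(E_i^c)}\le CN^d\epsilon^2 . \tag{3.3}$$

Discard the rows $i$ with $\mu(E_i)>\delta^{-2}mL^{-d}$. There are at most $C\delta^2N^d$ of them, and each has norm at most one. In every other row keep the
$$K_i=\lfloor\delta^{-16}\mu(E_i)^2\rfloor$$
largest entries. By (3.3), $\sum K_i\le C\delta^{-18}m^2$.

For such a row, let $h_i$ be $\Pi g_i$ with its $K_i$ largest Gabor terms removed. Its coefficients are at most $(K_i+1)^{-1/2}\|\Pi g_i\|$ in modulus. Hölder's inequality and Lemma 3.3 give
$$\|Th_i\|_{L_2(E_i)}\le C\mu(E_i)^{1/4}(K_i+1)^{-1/8}\|\Pi g_i\|\le C\delta^2\|\Pi g_i\| .$$
Now $\|h_i\|^2=\langle g_i,h_i\rangle=\langle Tg_i,Th_i\rangle+\langle\Pi\Delta g_i,h_i\rangle$. Splitting the first term over $E_i$ and its complement,
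$$\|h_i\|^2\le C\delta^2\|Tg_i\|\,\|\Pi g_i\|+\big(\|Tg_i\|_{L_2(E_i^c)}+\|\Pi\Delta g_i\|\big)\|h_i\| .$$
Put $X^2=N^{-d}\sum\|h_i\|^2$, which is finite by (3.2). Summing over $i$ and using Cauchy–Schwarz,
$$X^2\le C\delta^2+C(\epsilon+N^{-1/4})X .$$
So $X\le C(\delta+\epsilon+N^{-1/4})$. The entries not kept have total energy at most $(X^2+C\delta^2)N^d$. □

**Proof of Corollary 3.2.** Let $\beta$ be the lower frame bound. Each column of $U_1$ has squared norm at least $\beta$, so $\mathrm{Gab}_1(K)^2\ge\beta/2$ for $K\le\#\Gamma_1/2$. Theorem 3.1, with $\delta$ small, gives (a). It also gives the direct implication in (b).

For the converse, write $U_{R+2d}=U'+U''$, where $U'$ consists of at most $C'N^d$ of the entries and $\|U''\|_{HS}^2\le C\epsilon^2N^d$. At most $\epsilon^2N^d$ columns of $U'$ have more than $K=C'\epsilon^{-2}$ entries. Moving these columns to $U''$ preserves the bound on $U''$. Since the rows of $U'$ have norm at most one, Cauchy–Schwarz now gives $\|U'\|^2\le K$.

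Let $f$ have range $R$. Let $c$ be its Gabor coefficients in $\Gamma_{R+2d}$, and let $c'$ be the part of $c$ on the $t$-ridge. Up to an error of norm $CL^{-1/2}$, the sequence $(\langle f,g_i\rangle)$ equals
$$U'c'+U'(c-c')+U''c .$$
The first term has at most $K(2t+1)^dN^{d/2}$ nonzero entries. The second has squared norm at most $CK/t$. For the third, Plancherel's theorem gives $\mathbb E|\langle f,h\rangle|^2\le N^{-d}\|h\|^2$ for every $h$, so $\mathbb E\|U''c\|^2\le C\epsilon^2$. Take $t=K\epsilon^{-2}$. □

## §4. Beyond Frames

### 4.1 Chirplet dictionaries

To use fewer than $N^{d/2}$ terms one must pay in redundancy. Fix $k\ge2$ and set
$$\gamma(x)=(x^\alpha)_{1\le|\alpha|\le k}\in\mathbb R^D,\qquad D=\binom{k+d}d-1,\qquad n=\binom{k+d}{d+1}.$$
Note that $\sum_{|\alpha|\le k}\alpha=n\mathbf 1$, where $\mathbf 1=(1,\dots,1)$.

Suppose $N^{d/(k+1)}\le m\le N^{d/k}$. Cut $I$ into cubes of side $h\asymp\epsilon m^{-1/d}$. On each cube, freeze $A$ and replace $N\phi$ by its Taylor polynomial of degree $k$. In coordinates scaled to the cube, the coefficients are $O(Nh^{|\alpha|})$; round the nonconstant ones to multiples of $\epsilon$.

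This approximates every chirp with Lipschitz amplitude and $C^{k+1}$ phase within $O(\epsilon)$. It uses $O_\epsilon(m)$ orthonormal *chirplets*, drawn from a dictionary of size $O_\epsilon(\Psi)$, where
$$\Psi=m\prod_{1\le|\alpha|\le k}Nm^{-|\alpha|/d}=N^Dm^{1-n}.$$
As $k$ and $m$ vary, $\Psi$ runs through all polynomial sizes from $N^d$ upward.

### 4.2 Pieces are unavoidable

Let $f=e(Na\cdot\gamma(x))$ on $I$, with $a$ uniform in $[-1,1]^D$. We extend functions by zero outside $I$. Call $g$ an *$\eta$-piece* of $f$ if there is a parallelepiped $B$ with
$$\eta\le m|B|\le\eta^{-1},\qquad |\langle f1_B,g\rangle|\ge\eta\,|B|^{1/2}.$$
That is, $g$ correlates with a normalized cut of $f$ of volume about $1/m$.

Given any $g_1,\dots,g_M$ in the unit ball of $L_2(I)$, put
$$\mathcal S(f)=\max_{\#J\le m}\sum_{i\in J}|\langle f,g_i\rangle|^2 .$$
Define $\mathcal S_\eta(f)$ in the same way, but allowing only those $g_i$ which are *not* $\eta$-pieces of $f$.

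**Theorem 4.1.** *For all $N,m,M\ge1$ and $0<\eta<1$,*
$$\mathbb E\,\mathcal S(f)\le C(M/\Psi)^{1/n},\qquad \mathbb E\,\mathcal S_\eta(f)\le C\eta^c\,(1+M/\Psi).$$

To read this, suppose each $f$ has an approximation $f_m=\sum_{i\in J}c_ig_i$ with $\#J\le m$ and $\|f-f_m\|\le1/2$. Suppose also that it is stable, meaning $\sum|c_i|^2\le\kappa^2$. Then
$$1/2\le|\langle f,f_m\rangle|\le\kappa\,\mathcal S(f)^{1/2}.$$
The first inequality of the theorem gives $M\ge c\kappa^{-2n}\Psi$, so $\Psi$ is the optimal size.

The second inequality is the rigidity statement. Deleting from $f_m$ all the atoms which are not pieces of $f$ changes $\langle f,f_m\rangle$ by at most $\kappa\,\mathcal S_\eta(f)^{1/2}$. When $M=O(\Psi)$, this is on average $O(\eta^{c/2})$, uniformly in $N$.

### 4.3 An inverse theorem

Define
$$\mathcal Eg(a)=\int_{\mathbb R^d}g(x)\,e(a\cdot\gamma(x))\,dx,\qquad a\in\mathbb R^D .$$

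**Theorem 4.2.** *Let $d\ge1$, $k\ge2$, and let $g\in L_1\cap L_2(\mathbb R^d)$ with $\|g\|_2\le1$.*

*(i) $\|\mathcal Eg\|_{2n}\le C$.*

*(ii) Let $\lambda>0$ and $0<\theta\le1/2$. There are at most $\theta^{-C}$ disjoint parallelepipeds, with volumes between $\theta^C\lambda^2$ and $\theta^{-C}\lambda^2$, such that the function $g'$ obtained by setting $g$ to zero on them obeys*
$$|\{a:|\mathcal Eg'(a)|>\lambda\}|\le\theta\,\lambda^{-2n}.$$

By scaling, $2n$ is the only possible exponent in (i). We postpone the proof to the next section.

**Proof of Theorem 4.1.** We have $\langle f,g_i\rangle=\mathcal E\bar g_i(Na)$, and the density of $Na$ is at most $N^{-D}$. By Hölder's inequality and (i),
$$\mathbb E\,\mathcal S(f)^n\le m^{n-1}\sum_i\mathbb E|\langle f,g_i\rangle|^{2n}\le CM/\Psi .$$
This gives the first bound, and also the second unless $\eta$ is small.

For $\tau\le1/2$, apply (ii) to $\bar g_i$ with $\lambda=\tau m^{-1/2}$ and $\theta=\tau^{4n}$. The exceptional set $Z_i$ has measure at most $\tau^{2n}m^n$. Suppose $Na\notin Z_i$ and $|\langle f,g_i\rangle|\ge2\lambda$. Then one of the parallelepipeds satisfies $|\langle f1_B,g_i\rangle|\ge\theta^C\lambda$. So $g_i$ is an $\eta$-piece of $f$, where $\eta$ is a fixed power of $\tau$. Hence, by Hölder's inequality and (i) again,
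$$\mathbb E\,\mathcal S_\eta(f)\le4\tau^2+N^{-D}\sum_i\int_{Z_i}|\mathcal E\bar g_i|^2\le4\tau^2+C\tau^{2n-2}M/\Psi .\qquad\square$$

## §5. Proof of the Inverse Theorem

### 5.1 Positivity and towers

Let $W(a)=e^{-\pi|a|^2/\rho^2}$ and let $q$ be even. For $g\ge0$,
$$\int|\mathcal Eg|^qW=\int\prod_{i=1}^qg(x_i)\ \hat W\Big(\sum_{i=1}^q(-1)^i\gamma(x_i)\Big)\,dx_1\cdots dx_q . \tag{5.1}$$
Since $\hat W\ge0$, the right side is the total *mass* of a positive measure on configurations $(x_1,\dots,x_q)$. Expanding in the same way for complex $g$ and letting $\rho\to\infty$, we obtain
$$|g|\le h\ \Longrightarrow\ \|\mathcal Eg\|_q\le\|\mathcal Eh\|_q\qquad(q\text{ even}). \tag{5.2}$$

For $\ell\in(0,\infty)^d$, write $[\ell]=\ell_1\cdots\ell_d$. A Borel set $S$ is an *$\ell$-tower* if there are Borel sets $S_j\subset\mathbb R^j$, $1\le j\le d$, with two properties:

- $(x_1,\dots,x_j)\in S_j$ for all $x\in S$;
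- every line parallel to the $j$th axis meets $S_j$ in length at most $\ell_j$.

Then $|S|\le[\ell]$, and Borel subsets of $S$ are again $\ell$-towers.

The Appendix proves three facts. Towers obey the same estimate as boxes, towers of different shapes hardly interact, and a tower is far from extremal unless it concentrates on a parallelepiped.

**Proposition 5.1.** *Let $S$ be an $\ell$-tower with $|S|\le\delta[\ell]$, where $0<\delta\le1$. If $|g|\le1_S$ and $q\ge2n-1$, then*
$$\|\mathcal Eg\|_q\le C\log^d(2/\delta)\,(\delta[\ell])^{1-n/q}.$$

**Proposition 5.2.** *Let $S$ be an $\ell$-tower and $S'$ an $\ell'$-tower, with $\ell_j=2^{u_j}$ and $\ell_j'=2^{u_j'}$. Then*
$$\|\mathcal E1_S\cdot\mathcal E1_{S'}\|_n\le C\,2^{-c|u-u'|}\,[\ell]^{1/2}[\ell']^{1/2}.$$

**Proposition 5.3.** *Let $S$ be an $\ell$-tower with $|S\cap B|\le\eta[\ell]$ for every parallelepiped $B$ of volume $[\ell]$. Then $\|\mathcal E1_S\|_{2n}\le C\eta^c[\ell]^{1/2}$.*

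### 5.2 Proof of Theorem 4.2

We first cut $g$ into towers. Put $\rho_0=1$ and $\rho_j(x_1,\dots,x_j)=\int|g|^2dx_{j+1}\cdots dx_d$. Let $p_j=\rho_j/\rho_{j-1}$, with $p_j=0$ where $\rho_{j-1}$ is zero or infinite. Then $\int p_j\,dx_j\le1$, and $|g|^2=p_1\cdots p_d$ almost everywhere.

For $u\in\mathbb Z^d$, the set
$$S_u=\{x:2^{-u_j}\le p_j<2^{1-u_j}\text{ for all }j\}$$
is a $2^u$-tower. Put $\chi_u=[2^u]^{-1/2}1_{S_u}$ and $\eta_u=\|\chi_u\|_2^2$. Then
$$\sum\chi_u\le|g|\le2^{d/2}\sum\chi_u,\qquad\sum\eta_u\le1 .$$

Consider $\int\prod_{i=1}^{2n}|\mathcal E\chi_{u_i}|$. By Hölder's inequality and Proposition 5.1, it is at most $C\prod\eta_{u_i}^{2/5}$. By Proposition 5.2, it is also at most $C2^{-c\max|u_i-u_j|}$. Since $n\ge3$, a weighted geometric mean of these bounds is
$$C\,2^{-c\max|u_i-u_j|}\prod_i\eta_{u_i}^{1/n}\le C\,2^{-c\max|u_i-u_j|}\sum_i\eta_{u_i}^2 .$$
Sum over $u_1,\dots,u_{2n}$ in a set $J\subset\mathbb Z^d$ and use (5.2). This gives
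$$\|\mathcal Eh\|_{2n}^{2n}\le C\sum_{u\in J}\eta_u^2\qquad\text{whenever }|h|\le|g|\sum_{u\in J}1_{S_u}. \tag{5.3}$$
Taking $J=\mathbb Z^d$ proves (i).

For (ii), replace $g$ by $\lambda g(\lambda^{2/d}x)$, which reduces matters to $\lambda=1$. Let $\tau_1$ be a large power of $\theta$, and $\tau_2$ a large power of $\tau_1$. Call $u$ *heavy* if $\eta_u>\tau_1$. There are at most $1/\tau_1$ heavy indices.

For each heavy $u$ with $\tau_2\le[2^u]\le1/\tau_2$, remove from $S_u$ parallelepipeds of volume $[2^u]$, one at a time. Continue for as long as some such parallelepiped contains measure more than $\tau_2[2^u]$ of what is left. This takes at most $1/\tau_2$ steps.

Let $B_1,\dots,B_H$ be all the parallelepipeds removed, and let $\Omega$ be their union. Put $h_u=g1_{S_u\setminus\Omega}$. For heavy $u$ there are three cases.

- If $[2^u]<\tau_2$, then $\|\mathcal Eh_u\|_\infty\le\|h_u\|_1\le C\tau_2^{1/2}$.
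- If $[2^u]>1/\tau_2$, then $\|\mathcal Eh_u\|_{2n-1}\le C\tau_2^{1/(4n-2)}$, by Proposition 5.1.
- Otherwise $\|\mathcal Eh_u\|_{2n}\le C\tau_2^c$, by Proposition 5.3 and (5.2).

In each case, Chebyshev's inequality gives $|\mathcal Eh_u|\le\tau_1/4$ outside a set of measure $\tau_1^2$. By (5.3), the indices which are not heavy together contribute at most $1/4$ outside a set of measure $C\tau_1$. Therefore
$$|\{a:|\mathcal E(g1_{\Omega^c})(a)|>1/2\}|\le C\tau_1\le\theta .$$

It remains to make the parallelepipeds disjoint. Divide each $B_i$ into $Y^d$ congruent open cells, and keep the cells which miss $B_1,\dots,B_{i-1}$. A hyperplane meets at most $CY^{d-1}$ cells of $B_i$. So the kept cells cover $\Omega$ up to measure $CH^2/(\tau_2Y)$, which is at most $1/16$ for a suitable $Y\le\theta^{-C}$. By Cauchy–Schwarz, the uncovered part contributes at most $1/4$ to $\mathcal Eg'$. The kept cells are the required family. □

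## §6. Discussion

For chirps, the approximation problem does determine the transform. The hypothesis of Theorem 3.1 involves only functions of constant modulus. Localization in time and frequency, and the window width $N^{-1/2}$, appear in the conclusion.

The results have limits. They describe a system on average, as they must, since a negligible fraction of its elements can be changed without affecting the average error. Theorem 4.1 gives correlation with a piece of the chirp, with exponents we have not tried to optimize. It has no consequence for expansions whose coefficients are arbitrarily large.

It is natural to ask whether the frames in which smooth edges are sparse are related to curvelets in the same way. We leave this open.

## §7. Appendix

We divide configurations into degenerate and transverse ones, in the spirit of Bourgain and Guth [4]. Here degeneracy is measured relative to the tower, and degenerate configurations are handled by a covering argument from discrete geometry. The use of decay estimates such as Proposition 5.2 to sum over scales follows Stovall [19].

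### 7.1 Four lemmas

**Lemma 7.1.** *An $\ell$-tower $S$ with $|S|\le\delta[\ell]$, $0<\delta\le1$, is a disjoint union of at most $C\log^d(2/\delta)$ towers whose profiles $\ell^*$ obey $[\ell^*]\le2^d\delta[\ell]$.*

**Proof:** For $d=1$, the set $S$ is itself a $\delta\ell$-tower. For $d>1$, the *base*
$$\{x'\in\mathbb R^{d-1}:(x_1,\dots,x_j)\in S_j\text{ for }j<d\}$$
is an $(\ell_1,\dots,\ell_{d-1})$-tower. Let $t_0=\lceil\log_2(1/\delta)\rceil$. Split the base according to whether the fiber of $S$ has length in $(2^{-t-1}\ell_d,2^{-t}\ell_d]$, for $0\le t<t_0$, or length at most $2^{-t_0}\ell_d$.

The part numbered $t\le t_0$ has measure at most $\min(1,2^{t+1}\delta)\,\ell_1\cdots\ell_{d-1}$. Apply the induction hypothesis to it, and take $\ell_d^*=2^{-t}\ell_d$. □

Order the monomials by declaring $\alpha\prec\beta$ if $\alpha_j<\beta_j$ at the last index where they differ. A real polynomial is *monic* if its leading monomial in this order has coefficient one.

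**Lemma 7.2.** *If $S$ is an $\ell$-tower and $P$ is monic with leading monomial $x^\alpha$, then*
$$|\{x\in S:|P(x)|<(\delta\ell)^\alpha\}|\le2|\alpha|\,\delta\,[\ell].$$

**Proof:** Write $x=(x',x_d)$, and similarly for $\alpha$ and $\ell$. The coefficient $P_0(x')$ of $x_d^{\alpha_d}$ is monic with leading exponent $\alpha'$. If $|P(x)|<(\delta\ell)^\alpha$, then either $|P_0(x')|<(\delta\ell')^{\alpha'}$, or $x_d$ is within $\delta\ell_d$ of one of the $\alpha_d$ complex roots of $P(x',\cdot)$. The second case accounts for measure at most $2\alpha_d\delta[\ell]$. The first is handled by induction on $d$. □

**Lemma 7.3.** *Let $S$ be an $\ell$-tower. For $b\in\mathbb R^t$, let $Z_b\subset S$ be defined by at most $d$ inequalities $|P(x,b)|<1$, each $P$ being a real polynomial which is affine in $b$. Suppose $|Z_b|\le\delta[\ell]$ for all $b$, where $0<\delta\le1$. Then there are at most $C_t\delta^{-t}$ Borel subsets of $S$, of measure at most $C\delta[\ell]$, such that every $Z_b$ lies in one of them.*

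**Proof:** We use the cutting lemma [8], [15, §6.5]. Given finitely many hyperplanes in $\mathbb R^t$, counted with multiplicity, it divides $\mathbb R^t$ into at most $C_t\delta^{-t}$ simplices, possibly unbounded. The interior of each is met by at most a fraction $\delta$ of the hyperplanes.

For a simplex $\Sigma$, put $F_\Sigma=\bigcup_{b\in\Sigma}Z_b$. The inequalities are strict, so the union may be taken over the interior of $\Sigma$. The sets $Z_b$ and $F_\Sigma$ are traces on $S$ of semialgebraic sets of bounded complexity, so they form a class of finite VC dimension. We may assume $|S|>0$. By the uniform law of large numbers [21], some finite sample from $S$ gives the relative measure of all these sets within $\delta$.

Apply the cutting lemma to the hyperplanes $\{b:P(y,b)=\pm1\}$, with $y$ in the sample, omitting any $P(y,\cdot)$ which is constant. Let $b_0$ be interior to a resulting simplex $\Sigma$. If a sample point lies in $F_\Sigma\setminus Z_{b_0}$, then one of its hyperplanes meets the interior of $\Sigma$. Hence $|F_\Sigma|\le|Z_{b_0}|+(2d+2)\delta|S|$. □

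We call these sets *containers*. Say that a finite set $X\subset S$ is *degenerate in degree $s$* if some monic $P$ of degree at most $s$ satisfies $|P|<(\delta\ell)^\alpha$ on $X$, where $x^\alpha$ is its leading monomial. Applying Lemmas 7.2 and 7.3 for each $\alpha$, we find that every such $X$ lies in one of
$$C\delta^{\,1-\binom{s+d}d}\quad\text{containers of measure at most }C\delta[\ell]. \tag{7.1}$$

List the exponents of degree at most $k-1$ as $\alpha_1\prec\dots\prec\alpha_r$, where $r=\binom{k-1+d}d$. Those involving only $x_1,\dots,x_j$ are the first $r_j=\binom{k-1+j}j$. Note that $n-r=\binom{k+d-1}{d+1}$. This is at least 1, and at least 3 if $k\ge3$.

Put $V_0=1$ and $V_t=\det(z_i^{\alpha_h})_{i,h\le t}$. If $V_{t-1}\ne0$, then
$$P_t(x)=V_t(z_1,\dots,z_{t-1},x)/V_{t-1}(z_1,\dots,z_{t-1})$$
is monic of degree at most $k-1$, has leading exponent $\alpha_t$, and vanishes at $z_1,\dots,z_{t-1}$.

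Suppose $X$ is not degenerate in degree $k-1$. Choose $z_t\in X$ to maximize $|P_t|$. Then $|P_t(z_t)|\ge(\delta\ell)^{\alpha_t}$, and in particular $z_t$ is a new point. We call this the *greedy selection*.

Finally, with $\mathbf e_j$ the coordinate vectors, put
$$w_i=\sum_{j:\,r_j\ge i}(\alpha_i+\mathbf e_j),\qquad v_i=rw_i-n\mathbf 1 .$$
Every exponent of degree between 1 and $k$ is uniquely of the form $\alpha_i+\mathbf e_j$ with $i\le r_j$. So $\sum w_i=n\mathbf 1$ and $\sum v_i=0$.

The $v_i$ also span $\mathbb R^d$. Indeed $v_1=(r-n)\mathbf 1\neq0$, so their span contains all the $w_i$. When $\alpha_i=\mathbf e_j$ we have $w_i=(d-j+2)\mathbf e_j+\sum_{h>j}\mathbf e_h$, and these vectors form a triangular system.

**Lemma 7.4.** *Let $S^i$ be an $\ell^i$-tower for $1\le i\le r$, and let $\Lambda\ge1$ and $0<\delta\le1$. Let $G$ be the set of $z\in S^1\times\dots\times S^r$ with*
$$|V_t|\ge\prod_{i\le t}(\delta\ell^i)^{\alpha_i}\quad(t<r),\qquad |V_r|\ge\Lambda\prod_{i\le r}(\delta\ell^i)^{\alpha_i}.$$
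*For any choice of signs, let $\Phi(z)=\sum\pm\gamma(z_i)$ and $\mathcal G(a)=\int_Ge(a\cdot\Phi(z))\,dz$. Then for $q\ge2r$,*
$$\|\mathcal G\|_{q/r}\le C\delta^{-C}\Lambda^{-r/q}\prod_i[\ell^i]^{1-n/q}(\ell^i)^{-v_i/q}.$$

**Proof:** Let $\Phi_j$ consist of the components of $\Phi$ with exponents $\alpha_h+\mathbf e_j$, $h\le r_j$. Both $\Phi_j$ and $V_{r_j}$ depend only on the first $j$ coordinates of the points.

Regard $\Phi_j$ as a function of the $j$th coordinates of $z_1,\dots,z_{r_j}$. Its Jacobian is a nonzero integer multiple of $V_{r_j}$. By Bézout's theorem, each value has at most $k^{r_j}$ preimages at which the Jacobian is nonzero. The $j$th coordinate of each remaining point $z_i$ ranges over a set of length at most $\ell^i_j$.

To bound the measure of $\{z\in G:\Phi(z)\in\text{a given box}\}$, integrate out the $d$th coordinates, then the $(d-1)$th, and so on. At each stage use the change of variables just described. We find that the image of Lebesgue measure on $G$ under $\Phi$ has density at most
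$$C\delta^{-C}\Lambda^{-1}\prod_j\Big(\prod_{i\le r_j}(\ell^i)^{-\alpha_i}\prod_{i>r_j}\ell^i_j\Big)=C\delta^{-C}\Lambda^{-1}\prod_i[\ell^i](\ell^i)^{-w_i}.$$
Its total mass is at most $\prod[\ell^i]$, which bounds $\|\mathcal G\|_\infty$. By Plancherel's theorem, the product of these two quantities bounds $\|\mathcal G\|_2^2$. Hölder's inequality finishes the proof. □

### 7.2 Proofs of the propositions

**Proof of Proposition 5.1.** By Lemma 7.1, it is enough to show that $\|\mathcal Eg\|_q\le C[\ell]^{1-n/q}$.

For $k=2$ we have $n=d+2$, and this follows from Oberlin's theorem [16]: $\mathcal E$ maps $L_p$ to $L_q$ when $q>2d+2$ and $1/p+(d+2)/q=1$.

Let $k\ge3$. By (5.2) and Hölder's inequality, we may assume that $g=1_S$ and that $q\ge2n-2$ is even. Then $q\ge n+r\ge2r$.

Fix $W$ and a number $v>0$. Let $K$ be the least constant such that
$$\|\mathcal E1_S\|_{L_q(W)}\le K[\ell]^{1-n/q}$$
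for all towers with $[\ell]\le v$. It is finite, because $|\mathcal E1_S|\le[\ell]$. We split the mass in (5.1) into two parts, using a new small parameter $\delta$.

A configuration which is degenerate in degree $k-1$ lies in one of the $C\delta^{1-r}$ containers $F$ of (7.1). The configurations in $F$ have mass $\|\mathcal E1_F\|_{L_q(W)}^q$. By Lemma 7.1 and the definition of $K$, the total is at most
$$C\delta^{\,q-n-r+1}\log^{dq}(2/\delta)\,K^q[\ell]^{q-n}.$$
The power of $\delta$ is positive. Fix $\delta$, depending only on $d,k,q$, so that this is at most $\frac12K^q[\ell]^{q-n}$.

In any other configuration, the greedy selection finds $r$ points forming an element of $G$, with $\Lambda=1$ and all $\ell^i=\ell$. There are at most $q^r$ choices for their positions. For each choice, Lemma 7.4 and $\sum v_i=0$ bound the mass by
$$\int|\mathcal G|\,|\mathcal E1_S|^{q-r}W\le\|\mathcal G\|_{q/r}\,\|\mathcal E1_S\|_{L_q(W)}^{q-r}\le CK^{q-r}[\ell]^{q-n}. \tag{7.2}$$
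Thus $K^q\le\frac12K^q+CK^{q-r}$, and $K\le C$ independently of $W$ and $v$. Let $\rho,v\to\infty$. □

In the two remaining proofs all bounds are uniform in $W$, which we omit from the notation.

**Proof of Proposition 5.2.** Take $q=4n$. As in (5.1), the integral $\int|\mathcal E1_S\,\mathcal E1_{S'}|^{2n}$ is the mass of configurations with $2n$ points in each tower. We measure mass in units of $([\ell][\ell'])^{3n/2}$.

Consider first the configurations in which one of the two groups is degenerate in degree $k-1$. By (7.1), Hölder's inequality and Proposition 5.1, their mass is at most
$$C\delta^{1-r}\,\delta^{3n/2}\log^C(2/\delta)\le C\delta .$$

In all other configurations, the greedy selection may draw each $z_t$ from whichever group we prescribe. Since the $v_i$ span $\mathbb R^d$, some $i$ satisfies $|v_i\cdot(u'-u)|\ge c|u-u'|$. Exchanging the towers if necessary, assume that $v_i\cdot(u'-u)\ge 0$.

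Draw $z_i$ from $S'$ and the other points from $S$. Because $\sum v_t=0$,
$$\prod_t(\ell^t)^{-v_t/q}=2^{-v_i\cdot(u'-u)/q}.$$
Arguing as in (7.2), these configurations have mass at most $C\delta^{-C}2^{-c|u-u'|}$. Choosing $\delta$ to be a small power of $2^{-|u-u'|}$ gives
$$\|\mathcal E1_S\,\mathcal E1_{S'}\|_{2n}\le C2^{-c|u-u'|}([\ell][\ell'])^{3/4}.$$
By Proposition 5.1, the $L_{n-1/2}$ norm of the same product is at most $C([\ell][\ell'])^{1-n/(2n-1)}$. Interpolating between the two gives the claim. □

**Proof of Proposition 5.3.** By rescaling the coordinates we may take $\ell=\mathbf 1$. We may also assume that $\eta$ is small. Fix an even $q\ge2n+\binom{2k+d}d$. Interpolating with the exponent $2n-1$ in Proposition 5.1, it suffices to show that $\|\mathcal E1_S\|_q\le C\eta^c$.

Let $\delta\le1/2$ and $\Lambda\ge\delta^{-2k}$. We distinguish three kinds of configurations $X$.

*First kind:* $X$ is degenerate in degree $2k$. By (7.1), Proposition 5.1 and the choice of $q$, these have mass at most $C\delta$.

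*Second kind:* $X$ is not of the first kind, and the greedy selection gives $\max_X|P_t|>\Lambda$ for some $t$. By Lemma 7.4, arguing as in (7.2), these have mass at most $C\delta^{-C}\Lambda^{-r/q}$.

*Third kind:* all others. These satisfy two conditions.

(a) The leading coefficient of any real $P$ of degree at most $2k$ is at most $\Lambda\max_X|P|$ in modulus.

(b) For each $|\alpha|\le k-1$ there is a monic $P_\alpha$, of degree at most $k-1$ and leading exponent $\alpha$, with $\max_X|P_\alpha|\le\Lambda$.

Call a quantity *bounded* if it is at most $\Lambda^C$. We claim that there are affine functions $h_j$ such that
$$|x_j-h_j(x_1,\dots,x_{j-1})|<\Lambda^C\quad\text{on }X,\qquad1\le j\le d. \tag{7.3}$$

We begin with an observation. Consider monic polynomials of degree at most $2k$, with distinct leading monomials, each bounded on $X$. If a linear combination of them is bounded on $X$, then its coefficients are bounded. This follows by applying (a) to the leading term, subtracting that term, and repeating.

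We prove (7.3) by induction on $j$. For $j=1$, use $P_{\mathbf e_1}$. Let $j\ge2$. The substitutions $x_i\mapsto x_i-h_i$ preserve degrees and leading terms. So we may assume that $x'=(x_1,\dots,x_{j-1})$ is bounded on $X$.

Write $y=P_{\mathbf e_j}=x_j-p(x')$, where $\deg p\le k-1$. For $\alpha=\mathbf e_j+(k-2)\mathbf e_1$, the definition of the order gives
$$P_\alpha=x_j\,s(x_1)+w(x')=y\,s+(ps+w).$$
Here $s$ is monic of degree $k-2$, and $\deg w\le k-1$.

Apply the observation to the polynomials $yx_1^i$, $i\le k-2$, together with the monomials in $x'$ of degree at most $2k$. It shows that $s$ and $ps+w$ have bounded coefficients. Hence the terms of $ps$ of degree at least $k$ have bounded coefficients.

Let $p_i$ be the homogeneous part of $p$ of degree $i$. The part of $ps$ of degree $i+k-2$ is $p_ix_1^{k-2}$, plus bounded multiples of the $p_{i'}$ with $i'>i$. By descending induction, $p_i$ has bounded coefficients for every $i\ge2$. So (7.3) holds with $h_j=p_0+p_1$, and the claim is proved.

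A region of the form (7.3) is covered by $\Lambda^{C}$ parallelepipeds of volume one. It therefore meets $S$ in measure at most $\Lambda^{C}\eta$. These regions are defined by inequalities which are affine in $d(d+1)/2$ parameters. By Lemma 7.3, Proposition 5.1 and the choice of $q$, configurations of the third kind have mass at most $C\Lambda^{C}\eta$.

Altogether,
$$\|\mathcal E1_S\|_q^q\le C\big(\delta+\delta^{-C}\Lambda^{-r/q}+\Lambda^C\eta\big).$$
Take $\Lambda$ to be a small power of $1/\eta$, and $\delta$ a small power of $1/\Lambda$. □
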